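\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Belief propagation can converge on a Gaussian model\\
and diverge on all of its cavity graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariances of a Gaussian model can be obtained by running belief
propagation (BP) on its cavity graphs, or on a graph grown one variable at a
time, provided that these runs converge. We construct planar models of
maximum degree three on which BP converges geometrically, but diverges for
every uniform damping once any nonempty set of fewer than $cN$ of the $N$
variables is removed. The models are within a factor $1+\delta$ of diagonal
dominance, where $\delta>0$ is arbitrary and $c=c(\delta)>0$. Divergence
refers to parallel updates of the averages, for generic fields, with the
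variance messages at their limit. For models of bounded degree it is NP-hard
to decide whether some order of growth avoids divergence. If variables may
also be removed on the way, the problem is PSPACE-hard, and $2^{\Omega(N)}$
runs can be necessary.
\end{abstract}

\section{Introduction}
On a Gaussian model with loops, belief propagation gives the right averages
when it converges, but in general the wrong variances \cite{WF}. One family
of corrections for loop errors is built on cavity graphs, that is, on copies
of the model from which a variable has been taken out \cite{MR,RWK,MK}.
Wemmenhove and Kappen \cite{WK} showed that for Gaussian models this idea
gives exact answers. A variance follows from two BP runs, one on the graph
and one on a cavity graph. The whole covariance matrix follows from $N$ runs
on a graph to which the variables are attached one by one. Feedback message
passing \cite{FMP} also runs BP after removing variables, with the aim of
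improving both its accuracy and its convergence.

All of these methods need BP to converge on graphs other than the given one.
Strict diagonal dominance \cite{WF} and walk-summability \cite{MJW} guarantee
this, since both pass to induced subgraphs. The linear response method of
\cite{WT} asks for less, namely a stable BP iteration on the full graph. It
is natural to hope that this weaker hypothesis is enough for the cavity
methods too, at least if the variables are well ordered, attached in groups,
or updated with damping.

For a single graph much is known. The variances can converge while the
averages do not \cite{MJW}, and exact spectral criteria exist with and
without damping \cite{SW}. The closest work to ours is that of Watanabe
\cite[Section 8.7]{W}, who gives a positive definite model, made of odd
cycles with a common vertex, whose variances converge and whose averages are
unstable for every uniform damping. We also use frustrated cycles. Our
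question, which to our knowledge has not been settled, is how convergence on
a graph constrains convergence on its induced subgraphs.

We show that the hope above fails. In the models of Theorem~\ref{main},
undamped BP converges on the full graph at a rate independent of $N$. After
the removal of any nonempty set of variables, up to a fixed fraction of them,
the averages diverge for every uniform damping. The very quantity that enters
the variance formula of \cite{WK} diverges, for every variable. These models
have degree three and are arbitrarily close to diagonal dominance, whereas no
such model has degree two or is strictly diagonally dominant.
Theorem~\ref{hard} shows that it is NP-hard to recognize the models that can
be grown, and that detours through other subgraphs may take exponentially
many runs. Throughout, updates are parallel, and divergence has the meaning
fixed in Section~\ref{averages}.

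\section{General ideas}
Removing a variable affects BP in two ways:
\begin{itemize}
\item It cuts the loops through that variable.
\item It lowers the variance messages, also far away from that variable.
\end{itemize}
The second effect always has the same sign, so it can be used to detect any
removal. We will build a small model in which a lower variance at one vertex
makes the averages \emph{less} stable. Copies of it, tuned to be barely
stable, can then watch one another.

This section collects the facts about BP that we need. They are essentially
known \cite{MJW,SW,W}, and the matrix $H(u)$ below is that of the weighted
Ihara--Bass formula \cite{WaFu}. We include the short derivations.

\subsection{The model}
A model has density proportional to
$\exp(-\frac12\sigma^TK\sigma+h^T\sigma)$. In the notation of \cite{WK},
$K_{ii}=1/s_i$, $K_{ij}=-J_{ij}$ and $h_i=\mu_i/s_i$. We write $\partial_i$
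for the neighbors of $i$. Removing variables means passing to a principal
submatrix of $K$. Let $m,\Sigma$ be the true averages and covariances, and
let $m^{(i)},\Sigma^{(i)}$ be those of the model without $i$, padded with
zeros. For $m_i\ne0$, the relations behind the algorithms of \cite{WK} can be
written as
\begin{equation}\label{cavity}
\Sigma_{ii}=\frac{m_i}{h_i+\sum_{l\in\partial_i}J_{il}m_l^{(i)}},\qquad
\Sigma=\Sigma^{(i)}+\frac{\Sigma_{ii}}{m_i^2}(m-m^{(i)})(m-m^{(i)})^T .
\end{equation}
We call $\sum_lJ_{il}m_l^{(i)}$ the \emph{cavity field} at $i$. The averages
in (\ref{cavity}) are to be found by BP, whose messages from $i$ to $j$ are
updated by
\begin{equation}\label{bp}
v_i^j\leftarrow\Big(K_{ii}-\sum_{k\in\partial_i\setminus j}J_{ik}^2v_k^i\Big)^{-1},
\qquad
m_i^j\leftarrow v_i^j\Big(h_i+\sum_{k\in\partial_i\setminus j}J_{ik}m_k^i\Big).
\end{equation}
The same expressions with sums over all of $\partial_i$ give the BP variance
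$v_i$ and the estimate of $m_i$. At intermediate stages we allow parallel
edges. Each carries its own messages, and their couplings add up in $K$. Our
final graphs are simple.

\subsection{The variance messages}
At a fixed point with all $v_i^j$ and $v_i$ positive, define the
\emph{correlation} of an edge by $r_{ij}=J_{ij}(v_i^jv_j^i)^{1/2}$. From
$1/v_i^j=1/v_i+J_{ij}^2v_j^i$ we obtain
\begin{equation}\label{param}
v_i^j=v_i(1-r_{ij}^2),\quad
J_{ij}\sqrt{v_iv_j}=\frac{r_{ij}}{1-r_{ij}^2},\quad
K_{ii}v_i=1+\sum_{j\in\partial_i}\frac{r_{ij}^2}{1-r_{ij}^2}.
\end{equation}
Conversely, any numbers $v_i>0$ and $r_{ij}\in(-1,1)$ define through
(\ref{param}) a matrix $K$ together with a positive fixed point.

The Jacobian $T$ of the variance update has entries $(v_i^jJ_{ik})^2$.
Rescaling the message from $i$ to $j$ by $v_i/(v_i^j)^2$ turns these into
$r_{ik}^2$. So $T$ has spectral radius below one exactly when the sum of
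$\prod r_e^2$ over all non-backtracking walks is finite. We then call the
fixed point, and the model, \emph{regular}.

The variance update is increasing in the messages and in $J_{ik}^2$, and
decreasing in $K_{ii}$. If a positive fixed point exists, the iteration
started at zero therefore increases to the least one, $w$. If $\hat w$ is a
regular fixed point, subtracting the two sets of equations gives
$0\le\hat w-w\le T(\hat w)(\hat w-w)$, so that $\hat w=w$. Monotonicity, the
implicit function theorem and $(I-T)^{-1}=\sum_nT^n$ now give the following.

\begin{lemma}\label{mono}
In a regular model the variance messages converge from zero to the unique
regular fixed point. Removing variables or edges, or raising diagonal
entries, preserves regularity and increases none of $v_i^j$, $v_i$,
$|r_{ij}|$. Regular models on a given graph form an open set, on which the
messages are analytic in the $K_{ii}$ and $J_{ij}^2$, and $(v,r)$ are
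coordinates. The derivative of a message with respect to $K_{pp}$ is
nonpositive, and it is negative along every non-backtracking walk from $p$
with nonzero couplings.
\end{lemma}

\subsection{The averages}\label{averages}
The variance messages do not depend on the averages, and we take them at
their limit. Put $y_{ij}=\sqrt{v_i}\,m_i^j/v_i^j$, and write the estimate of
$m_i$ as $\sqrt{v_i}\,x_i$. With uniform damping $\alpha\in(0,1]$, where
$\alpha=1$ is plain BP, the iteration is
\[
x_i(t)=\sqrt{v_i}\,h_i+\sum_{k\in\partial_i}r_{ik}y_{ki}(t),\qquad
y_{ij}(t+1)=(1-\alpha)y_{ij}(t)+\alpha\big[x_i(t)-r_{ij}y_{ji}(t)\big].
\]
Let $B$ be the linear part of the undamped update of $y$. We call the model
\emph{$\gamma$-stable} if $B$ has spectral radius at most $1-\gamma$. For
$\gamma>0$, BP then converges geometrically.

Start from $y(0)=0$, let $X=(1-\zeta)\sum_t\zeta^tx(t)$, and define $Y$ in
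the same way. If $1/\zeta=1-\alpha+\alpha/u$, then
$Y_{ij}=u(X_i-r_{ij}Y_{ji})$. Solving these two equations on each edge yields
\begin{equation}\label{gen}
H(u)X=(\sqrt{v_i}\,h_i)_i ,
\end{equation}
where, with edge weights $\rho_{ij}=ur_{ij}$,
\begin{equation}\label{H}
H_{ii}=1+\sum_{j\in\partial_i}\frac{\rho_{ij}^2}{1-\rho_{ij}^2},\qquad
H_{ij}=-\frac{\rho_{ij}}{1-\rho_{ij}^2}.
\end{equation}
Contributions of parallel edges are added. The same elimination shows that,
for $0<|u|<1/\max|r_e|$, the number $1/u$ is an eigenvalue of $B$ if and only
if $H(u)$ is singular.

We call a regular model \emph{unstable} if $\det H(u)=0$ for some $u$ with
${\rm Re}(1/u)>1$. Such a $u$ corresponds to $|\zeta|<1$ for every $\alpha$.
Some entry $(H^{-1})_{lc}$ has a pole there, so by (\ref{gen}) the response
at $l$ to a field at $c$ is unbounded in time. Say that an estimate
\emph{diverges} if, for every $\alpha$ and all initial messages $m_i^j$, it
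is unbounded for all $h$ outside a proper affine subspace. By linearity we
have shown:

\begin{lemma}\label{pole}
In an unstable model the estimate of some average diverges. More precisely,
the estimate of $\sum_l\beta_lm_l$ diverges if, for some $c$, the function
$\sum_l\beta_l\sqrt{v_l}\,(H^{-1})_{lc}$ has a pole with ${\rm Re}(1/u)>1$.
\end{lemma}

If variances and averages are updated together, the Jacobian is block
triangular. The fixed point of an unstable model is then still linearly
unstable for every $\alpha$.

\section{Subdivided edges}\label{subdiv}
We use two rules for Schur complements of (\ref{H}), valid when all
$|\rho_e|<1$. Both follow by direct substitution.
\begin{itemize}
\item Eliminating a leaf, with pivot $1/(1-\rho^2)$, gives the matrix $H$ of
the graph without that leaf.
\item Eliminating the middle vertex of a path with weights $\rho_1,\rho_2$,
when it has no other edges, gives the matrix $H$ with a single edge of weight
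$\rho_1\rho_2$. The pivot is
$(1-\rho_1^2\rho_2^2)/[(1-\rho_1^2)(1-\rho_2^2)]$.
\end{itemize}
The pivots are nonzero, so neither step affects singularity.

To \emph{subdivide} an edge $ij$ with coupling $J$, replace it by a path of
$\ell\ge2$ edges with couplings $\ell|J|$, the last of which takes the sign
of $J$. Give the new vertices diagonal entry $2\ell|J|$, and raise $K_{ii}$
and $K_{jj}$ by $(\ell-1)|J|$. By the series law for conductances,
integrating out the new vertices restores the old model.

Passing variance messages along a path performs exactly this integration.
Positive fixed points of the two models therefore correspond, with the same
$v_i$ at the old vertices. The correlations along the path are those of a
Gaussian Markov chain, so their product is the old $r_{ij}$. In particular
regularity is preserved. By the second rule, the path acts in $H(u)$ as one
edge of weight $u^\ell r_{ij}$.

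Suppose now that some vertices of the path are removed, the nearest to $i$
being at distance $k$, with $1\le k\le\ell$. Integrating out the stub leaves
the diagonal entry $K_{ii}-|J|+\ell|J|/k\ge K_{ii}$. Thus, for every $\ell$,
\emph{removing variables from a subdivided model amounts to removing the
affected edges and vertices from the old model and raising some diagonal
entries.}

\section{A unit at the boundary of stability}
A \emph{unit} is a model on the following graph with eleven vertices:
\[
\begin{array}{rcl}
p_+ - o_+' = o_+ - \bullet\; - & c & -\;\bullet - o_0 = o_0'\\
 & | & \\
p_- - o_-' = & o_- &
\end{array}
\]
Here $-$ denotes an edge and $=$ a pair of parallel edges. We call $c$ the
\emph{center}, $p_\pm$ the \emph{ports}, and the path from $c$ to $o_k$ the
$k$th \emph{stem}, for $k\in\{0,+,-\}$. A unit is specified through
(\ref{param}), with all $v_i=1$. The two edges between $o_k$ and $o_k'$ have
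correlations $b_k$ and $-b_k$, and the port edges have correlation $1/2$. Let
$a_k$ be the product of the correlations along the $k$th stem.

If diagonal entries are changed afterwards, the correlations change too. They
remain opposite on each double edge, because the variance messages depend
only on the squared couplings.

\subsection{The critical root}
The off-diagonal contributions of a double edge to $H$ cancel. So $H$ is
block diagonal, with \emph{outer} blocks on $\{o_0'\}$, $\{o_+',p_+\}$ and
$\{o_-',p_-\}$, and an \emph{inner} block on the other vertices. Put
\[
q=-u^2,\qquad E_k=\frac{1-b_k^2q}{1+b_k^2q}.
\]
Once its leaf, if any, is eliminated, an outer block is the scalar $E_k$.

In the inner block, reduce the $k$th stem to one edge of weight $\rho_k$.
Eliminating $o_k$ has pivot $E_k(1+P_k)/(1-\rho_k^2)$, where
$P_k=\rho_k^2(1-E_k)/E_k$. The Schur complement at $c$ is
\begin{equation}\label{F}
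F(q)=1-\sum_k\frac{P_k}{1+P_k}.
\end{equation}
Since the stems have lengths two, two and one,
\begin{equation}\label{P}
P_k=\frac{2a_k^2b_k^2q^3}{1-b_k^2q}\quad(k=0,+),\qquad
P_-=-\frac{2a_-^2b_-^2q^2}{1-b_-^2q}.
\end{equation}
The minus sign is the reason for making one stem shorter.

Start with $a_k^2=b_k^2=1/2$ for $k=0,+$, with $a_-=0$, and with any
$b_-\in(0,1)$. This unit is regular. Indeed, the detached part has a single
cycle. In the other part a long non-backtracking walk alternates between the
two double edges, and the excursions from $c$ to either of them have total
$r^2$-weight $2a_k^4b_k^4/(1-b_k^4)=1/6$. Moreover
\[
P_0=P_+=\frac{q^3}{2-q},\qquad F=\frac{1-P_0}{1+P_0}.
\]
On $|q|\le1$ we have $|P_0|<1$, except at $q=1$, where $P_0=1$. Hence no
pivot vanishes on this disc, and the only zero of $F$ is $q=1$, with
$F'(1)=-2$.

We define the \emph{margin} to be $f=F(1)$. By Rouch\'e's theorem and the
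mean value theorem, there is $\gamma_0>0$ such that the following holds for
all correlations near the ones above, opposite on double edges. On the disc
$|u|\le1+\gamma_0$, all $|ur_e|$ are bounded away from one, and the inner
block is singular exactly when $u^2=-q^*$, where $q^*$ is real and
\begin{equation}\label{root}
q^*=1+\tau f\quad\mbox{for some }\tau\in[\tfrac14,1].
\end{equation}

\subsection{The effect of the ports}
Raise the diagonal entries at $p_\pm$ by $\lambda_\pm$. When $a_-=0$,
Lemma~\ref{mono} shows that all squared correlations have nonpositive
derivative in $\lambda_+$, and that $b_+^2$ has negative derivative. By
(\ref{F}) and (\ref{P}), $\partial f/\partial\lambda_+>0$.

For the other port, specify the unit with $a_-=\epsilon$. The margin is
analytic in $\epsilon^2$, $\lambda_\pm$ and the remaining parameters, and at
$\epsilon=0$ it does not depend on $\lambda_-$. We compute its term of order
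$\epsilon^2$ at $\lambda_+=0$. Let $\nu=\nu(\lambda_-)$ be the BP variance at
$o_-$ when $\epsilon=0$. Then $\nu(0)=1$ and $\nu'(0)<0$. Let
$Q=(1+b_-^2)/(1-b_-^2)$, evaluated at the specified $b_-$, be the diagonal
entry at $o_-$. There are two contributions.
\begin{itemize}
\item By (\ref{param}), raising the port turns $a_-^2$ into
$\epsilon^2\nu+O(\epsilon^4)$ and $2b_-^2/(1-b_-^2)$ into
$Q\nu-1+O(\epsilon^2)$. So the term $-P_-/(1+P_-)$ contributes
$\epsilon^2\nu(Q\nu-1)$.
\item The short stem adds $\epsilon^2+O(\epsilon^4)$ to $K_{cc}$, while its
incoming message subtracts $\epsilon^2\nu+O(\epsilon^4)$. This changes the
other two terms of $f$ by $\chi\epsilon^2(1-\nu)$, where $\chi$ is the
derivative of $f$ with respect to $K_{cc}$ at $\epsilon=0$. The number $\chi$
does not depend on $Q$.
\end{itemize}
Consequently, at $\lambda_\pm=0$,
\begin{equation}\label{sign}
\frac{\partial f}{\partial\lambda_-}
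=\epsilon^2(2Q-1-\chi)\,\nu'(0)+O(\epsilon^4).
\end{equation}

Fix $b_-$ so close to one that $2Q>1+\chi$. Then fix a small $\epsilon>0$,
and adjust $a_0$ by $O(\epsilon^2)$ to restore $f=0$, which is possible
because $\partial f/\partial a_0\ne0$. The adjustment changes (\ref{sign})
only by $O(\epsilon^4)$. Call the resulting unit $K^*$.

This unit is connected. If an edge is removed, then the messages along a
shortest path from that edge to $p_-$ all decrease strictly, and so does the
variance at $p_-$. There are finitely many edges, and the variances are
continuous in the parameters. We have proved:

\begin{lemma}\label{unit}
There are a regular unit $K^*$ of margin zero and constants $g_\pm>0$ and
$\kappa\in(0,1)$ with the following properties. The description
{\rm(\ref{root})} of the inner block holds near $K^*$. At $K^*$,
\[
\partial f/\partial\lambda_+=g_+,\qquad\partial f/\partial\lambda_-=-g_- .
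\]
In every unit near $K^*$, removing any edge leaves $v_{p_-}\le1-\kappa$.
\end{lemma}

The matrix $K^*=H(1)$ is positive definite, since $H(u)$ is real, symmetric
and invertible for $0\le u\le1$, and $H(0)=I$.

\section{Networks of units}
A \emph{network} consists of units, of single variables called
\emph{switches}, and of edges called \emph{links}. A link joins a switch to a
port, or joins the ports $p_-$ of two different units. At most five links
meet at a vertex. Each link has a weight $W\in\{1,4\}$, and each unit has an
offset $\theta\in\{\kappa/2,2,6,10,14\}$.

Let $\eta>0$ be small. Below, the constants in $O(\cdot)$ depend neither on
the network nor on $\ell$. For each offset choose a unit with rational
correlations, within $O(\eta^2)$ of $K^*$, whose margin is
$\theta\eta^2+O(\eta^4)$. Give a link of weight $W$ at a port $p_\pm$ a
rational correlation $\eta_e$ with $g_\pm\eta_e^2=W\eta^2+O(\eta^4)$. Define
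the model from these correlations by (\ref{param}), with all $v_i=1$.
Finally, subdivide every edge of every unit into $\ell$ edges. Links are not
subdivided, and the new vertices count as part of their unit.

The model is regular for small $\eta$. The walks within a unit have bounded
total $r^2$-weight, and each passage through a link costs a factor
$O(\eta^2)$.

\subsection{Margins after a removal}
Remove an arbitrary set of variables. Call a unit \emph{intact} if it has
lost none, and \emph{damaged} otherwise. By Section~\ref{subdiv} we may
compute the variances in the model without subdivision. The links at a port
or switch $p$ act as an increase of its diagonal entry by
\begin{equation}\label{load}
\lambda_p=\sum_{e=pp'}\Big(\frac{\eta_e^2}{1-\eta_e^2}-J_e^2v_{p'}^p\Big)
=\sum_{e=pp'}\eta_e^2(1-v_{p'})+O(\eta^4),
\end{equation}
where $v_{p'}=v_{p'}^p=0$ if $p'$ was removed. Each term of the first sum is
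zero in the full network. By Lemma~\ref{mono}, therefore,
$0\le\lambda_p=O(\eta^2)$.

It follows that $v_{p'}=1-O(\eta^2)$ if $p'$ is a switch that is present, or
a port of an intact unit. A damaged unit has lost at least one edge, and its
diagonal entries have only increased. Lemmas~\ref{mono} and~\ref{unit} then
give $v_{p_-}\le1-\kappa$ for that unit.

Inserting (\ref{load}) into Lemma~\ref{unit}, we find that an intact unit has
margin $\eta^2s+O(\eta^4)$, where its \emph{score} $s$ is
\begin{equation}\label{score}
s=\theta+\sum_{\mbox{\scriptsize links at }p_+}W_ed_e
-\sum_{\mbox{\scriptsize links at }p_-}W_ed_e .
\end{equation}
Here $d_e$ depends on the other end $p'$ of the link:
\[
\begin{array}{ll}
d_e=0 & \mbox{for a switch that is present, or an intact unit,}\\
d_e=1 & \mbox{for a removed switch,}\\
d_e=1-v_{p'}\in[\kappa,1] & \mbox{for a damaged unit.}
\end{array}
\]
Put $\omega=\kappa\eta^2/16$. For small $\eta$, (\ref{root}) shows that
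$s\ge\kappa/2$ implies $q^*\ge1+\omega$, and that $s\le-\kappa/2$ implies
$q^*\le1-\omega$.

\subsection{Stability after a removal}
Eliminate the remaining subdivision vertices from $H(u)$. The surviving edges
of the units then have weights $u^\ell r_e$, and the links have weights
$ur_e$. Links do not touch inner blocks, so the inner block of an intact unit
is a diagonal block of the whole matrix. For $|u|^\ell\le1+\gamma_0$, it is
singular exactly when $u^{2\ell}=-q^*$.

Suppose that some intact unit has $q^*\le1-\omega$. Then $\det H$ vanishes at
$1/u=(q^*)^{-1/(2\ell)}e^{{\rm i}\pi/(2\ell)}$, and
\begin{equation}\label{damp}
{\rm Re}\frac1u\ge\Big(1+\frac{\omega}{2\ell}\Big)
\Big(1-\frac{\pi^2}{8\ell^2}\Big)>1
\end{equation}
once $\ell$ is large in terms of $\omega$. The model is then unstable,
whatever has happened to the other units. This is the purpose of the
subdivision: it moves an eigenvalue from outside the unit circle to the half
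plane in which no damping helps.

Suppose instead that all intact units have $q^*\ge1+\omega$, and that every
damaged unit has lost its center. Consider the rest of the matrix, outside
the inner blocks of the intact units. Without the links, it splits into
blocks of bounded size. Each belongs to a tree, or to a double edge with
trees attached, and all $|\rho_e|$ are bounded away from one. Eliminating
leaves reduces such a block to $1$, $E_k$ or ${\rm diag}(E_k,E_k)$. These
blocks therefore have uniformly bounded inverses for
$|u|^\ell\le1+\gamma_0$. The links add a matrix of norm $O(\eta)$, which
preserves invertibility for small $\eta$.

Now fix $\eta$, and then $\ell$. The correlations of the full subdivided
networks take finitely many values, and removals do not increase their
moduli. So there is $R>1$, independent of the network, with $R\max|r_e|<1$,
$R^\ell\le1+\gamma_0$ and $R^{2\ell}<1+\omega$. In the case just considered,
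$H(u)$ is invertible for $|u|\le R$, and $B$ has spectral radius at most
$1/R$.

It remains to describe the matrix $K$ of the full network. Before subdivision
it is within $O(\eta)$ of a direct sum of copies of $K^*$ and $1$, so its
eigenvalues lie between positive constants. This matrix is the Schur
complement of the subdivided one, and the eliminated paths are positive
definite blocks from a finite list. The subdivided matrix is thus positive
definite with bounded condition number. The ratio $\sum_j|J_{ij}|/K_{ii}$ is
one at the new vertices, $1+O(1/\ell)$ at the old vertices of a unit, and
$O(\eta)$ at a switch. Taking $\ell$ large enough, we obtain:

\begin{lemma}\label{net}
For every $\delta>0$ one can fix $\eta,\ell$ and constants $\gamma>0$, $C$
such that every network is regular and positive definite, has condition
number at most $C$, has entries in a fixed finite set of rationals, and
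satisfies
\begin{equation}\label{dd}
\sum_j|J_{ij}|\le(1+\delta)K_{ii}\quad\mbox{for all }i .
\end{equation}
After the removal of any set of variables, the model is
\begin{itemize}
\item unstable, if some intact unit has score at most $-\kappa/2$;
\item $\gamma$-stable, if every intact unit has score at least $\kappa/2$ and
every damaged unit has lost its center.
\end{itemize}
\end{lemma}

\section{Divergence on all cavity graphs}\label{all}
Take $M\ge2$ units with offset $\kappa/2$, and join their ports $p_-$ into a
path by links of weight one. Let $n_0$ be the number of vertices of a
subdivided unit. In the full network every score is $\kappa/2$, so the model
is $\gamma$-stable.

If between $1$ and $M-1$ variables are removed, then some unit is damaged and
some unit is intact. Somewhere along the path an intact unit is linked to a
damaged one. Its score is at most $\kappa/2-\kappa$, so the model is
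unstable.

For fixed $M$, these conclusions persist under small changes of $K$ on the
same graph, with slightly weaker constants $\gamma,C,\delta$. This proves
parts (a)--(c) of the next theorem. Part (d) requires a generic such change,
and is proved in the appendix.

\begin{theorem}\label{main}
For every $\delta>0$ there are $\gamma>0$, $C$ and $n_0$ with the following
property. For every $N=Mn_0$ with $M\ge2$, there is a connected planar graph
on $N$ vertices, of maximum degree three and with every edge on at most one
cycle, and a nonempty open set of regular models on it, such that:
\begin{enumerate}
\item[(a)] $K$ is positive definite, has condition number at most $C$, and
satisfies {\rm(\ref{dd})};
\item[(b)] the full model is $\gamma$-stable;
\item[(c)] removing any set $S$ with $1\le|S|<N/n_0$ leaves an unstable
model;
\item[(d)] for every $i$, the estimate of the cavity field
$\sum_lJ_{il}m_l^{(i)}$ by BP on the graph without $i$ diverges.
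\end{enumerate}
\end{theorem}

On these models linear response converges to the exact covariances, since its
iteration matrix is $B$. In contrast, for generic $h$ the cavity run needed
in (\ref{cavity}) fails for every variable. Every order of growth passes
through an unstable graph, even if the variables are attached in groups of
any size below $N/n_0$. Removing a small set of feedback variables, as in
\cite{FMP}, always destroys convergence.

Two features of the theorem are optimal. If $\sum_j|J_{ij}|<K_{ii}$ for all
$i$, then BP converges on every induced subgraph \cite{WF}, so (\ref{dd})
cannot be strengthened to strict dominance. If a regular model has maximum
degree two, each row of $B$ has at most one nonzero entry, of modulus below
one. By Lemma~\ref{mono}, BP again converges on every induced subgraph.

\section{Growing graphs}
In other models some orders of growth work and others do not. The second
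relation in (\ref{cavity}) can also be solved for $\Sigma^{(i)}$, so one may
try to get around an unstable graph by detaching variables and attaching them
again later.

A \emph{route} is a sequence of sets of variables, from the empty set to the
full set, in which consecutive sets differ in one variable. Each step costs
one BP run. The routes of \cite{WK} are the \emph{increasing} ones. We call a
route \emph{good} if all its sets induce $\gamma$-stable models, and
\emph{blocked} if one of them induces an unstable model. A blocked route
fails even if the damping is chosen anew for every run.

\subsection{Encoding a formula}
Let $\varphi$ be a conjunction of clauses with at most four literals, none
containing a variable twice. Suppose that the all-true assignment satisfies
$\varphi$, and distinguish one variable $z$. An \emph{escape} is a sequence
of satisfying assignments that starts at the all-true one, changes one
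variable at a time, and ends with $z$ false. It is \emph{monotone} if all
changes are from true to false.

We first bound the number of occurrences by the usual device of copies.
Replace each variable $x$ by a chain $x^1,x^2,\dots$ with clauses
$x^j\Rightarrow x^{j+1}$. The chain has one copy for each positive
occurrence, then a \emph{principal} copy, then one copy for each negative
occurrence. If there are now $L$ clauses, extend the chain of $z$ by $L$
further copies, called \emph{keys}. The new formula $\varphi'$ has $2L$
clauses. In any assignment satisfying $\varphi'$, the principal copies
satisfy $\varphi$, and a false key forces the principal copy of $z$ to be
false.

Conversely, a change of $x$ between two assignments satisfying $\varphi$ can
be carried out in $\varphi'$. Change the copies in increasing order if $x$
becomes false, and in decreasing order otherwise. The chain clauses stay
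true. An original clause containing $x$ is true for both values of $x$, so it
is satisfied by another variable throughout.

We now build a network with one switch for each variable of $\varphi'$, where
``present'' means ``true''.
\begin{itemize}
\item Each clause gets a unit with offset $4n_+-2$, where
$n_+\in\{1,2,3,4\}$ is its number of positive literals. The switches of its
positive literals are linked to $p_-$, and those of its negative literals to
$p_+$, all with weight four.
\item Each clause also gets a \emph{guard}, a unit with offset $\kappa/2$.
Links of weight one join each guard to its clause unit, and join the guards
into a path. The port $p_+$ of a guard is linked to a key with weight four.
Each key serves two guards.
\end{itemize}
The graph has maximum degree at most six, and size linear in that of
$\varphi$. By (\ref{score}), the scores of intact units are
\begin{align}
s_{\rm clause}&=4\cdot\#\{\mbox{true literals}\}-2-d,\label{sc}\\
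s_{\rm guard}&=\kappa/2+4\cdot{\bf 1}\{\mbox{key removed}\}-\textstyle\sum d,
\label{sg}
\end{align}
where the terms $d\in[0,1]$ come from the links of weight one. There are at
most three of them in (\ref{sg}).

We read routes backwards, from the full set. Given an escape, carry it out on
the switches, leaving all units intact. By (\ref{sc}), (\ref{sg}) and
Lemma~\ref{net}, every set on the way is $\gamma$-stable. At the end all keys
are removed and all clauses are true, so every intact unit has score at least
one, whichever other units are damaged. Remove the centers one at a time, and
then everything else in any order. This is a good route, and it is increasing
if the escape was monotone.

Conversely, take a route that is not blocked. As long as all units are
intact, (\ref{sc}) forces the switches to satisfy $\varphi'$. At the first
step that damages a unit, that unit is linked to an intact guard. By
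(\ref{sg}), the guard has score at most $-\kappa/2$ unless its key has
already been removed. Thus the principal copies have performed an escape,
with no more steps than the route.

\subsection{Three choices of formula}
First let $\psi$ be an instance of 3-SAT. Take a variable $x_\xi$ for every
literal $\xi$, and a variable $z$. Use the clauses
$x_\xi\vee x_{\neg\xi}$, and for each clause $\xi_1\vee\xi_2\vee\xi_3$ of
$\psi$ the clause
\[
z\vee\neg x_{\xi_1}\vee\neg x_{\xi_2}\vee\neg x_{\xi_3}.
\]
If $\psi$ is satisfiable, make $x_\xi$ false for each true literal $\xi$, and
then make $z$ false. This is a monotone escape. Conversely, when $z$ is false,
the literals with $x_\xi$ false are consistent and meet every clause of
$\psi$. So there is no escape if $\psi$ is unsatisfiable.

Second, Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP} proved that
the following problem is PSPACE-complete: given a 3-CNF formula and two
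satisfying assignments, decide whether they are joined by a sequence of
satisfying assignments that changes one variable at a time. By negating
variables we may take the first assignment to be all-true. Let
$\xi_1,\dots,\xi_n$ be the literals that are true in the second. Add
variables $z_1,\dots,z_n=z$ with clauses $z_j\vee\xi_j$ and, for $j>1$,
$z_j\vee\neg z_{j-1}$. Then $z$ can be false only at the second assignment,
and there $z_1,\dots,z_n$ can be made false in order. An escape exists
exactly when the two assignments are joined.

Third, we use a doubling recursion of the kind familiar from the Chinese
rings puzzle; see also the long paths in \cite{GKMP}. For $j=1,\dots,n$ take
variables with
$y_{j1}\Rightarrow y_{j2}\Rightarrow y_{j3}\Rightarrow y_{j4}$. The number of
false ones is the position of a token $j$ in $\{0,\dots,4\}$. For $j>1$ add
the clauses
\[
\neg y_{j1}\vee y_{j-1,1},\qquad
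y_{j2}\vee\neg y_{j3}\vee\neg y_{j-1,4},\qquad
y_{j4}\vee y_{j-1,1}.
\]
They say that when token $j$ is at $0$, $2$ or $4$, token $j-1$ is at $0$,
$4$ or $0$ respectively. Put $z=y_{n4}$.

By induction, using only the clauses up to level $j$, token $j$ can cross
from $0$ to $4$ with all lower tokens starting and ending at $0$. It moves to
$1$, waits for token $j-1$ to cross, moves to $3$, waits for that crossing to
be reversed, and moves to $4$. So an escape exists. On the other hand, every
crossing of token $j$, in either direction, contains two crossings of token
$j-1$. Every escape therefore has at least $2^n$ steps, while the formula has
size $O(n)$.

Applying the encoding to these three formulas proves the following.

\begin{theorem}\label{hard}
For every $\delta>0$ there are $\gamma,c>0$, $C$ and a finite set of
rationals with the following properties. Consider the regular,
$\gamma$-stable, positive definite matrices $K$ with entries in this set,
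maximum degree at most six and condition number at most $C$, which satisfy
{\rm(\ref{dd})}. Among them:
\begin{enumerate}
\item[(a)] it is NP-hard to distinguish models with a good increasing route
from models in which every route is blocked;
\item[(b)] it is PSPACE-hard to distinguish models with a good route from
models in which every route is blocked;
\item[(c)] for infinitely many $N$, some model on $N$ variables has a good
route, while every route that is not blocked has at least $2^{cN}$ steps.
\end{enumerate}
\end{theorem}

A shortest route visits no set twice, so (c) is optimal up to the value of
$c$.

\section{Discussion}
The identities of \cite{WK} are exact, and the BP runs they call for converge
on walk-summable models. We have shown that this guarantee cannot be extended
to the models on which BP itself converges. Stability on the full graph does
not imply stability on even one large proper induced subgraph. Deciding
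whether the graph can be grown is NP-hard, and allowing detours can replace
$N$ runs by exponentially many. In this respect linear response on the full
graph is the safer way to obtain covariances from BP.

Our results concern parallel BP with one damping parameter per run. They do
not cover other schedules, damping that depends on the message, or
double-loop methods such as \cite{JBD}. Nor do they say that inference in
these models is hard: the graphs of Theorem~\ref{main} have treewidth two. We
have not optimized the constants. The construction gives a large $n_0$, and
rates of convergence and divergence close to one. It would be interesting to
know how large the removable fraction in Theorem~\ref{main}(c) can be.

\appendix
\section{Divergence of the cavity field}
In the network of Section~\ref{all}, exact cancellation on the double edges
confines an unstable mode to its own unit. We show that after a generic small
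change of $K$ it reaches the cavity field. It suffices to treat one variable
$i$ and to obtain an open dense set of models near the given one, since
finitely many such sets have an open dense intersection.

From now on $H$, $v$ and $r$ refer to the model without $i$. Choose an intact
unit linked to the unit of $i$. Let $c$ be its center, and let $u_0$ be the
zero found in (\ref{damp}). Let $c'$ be the neighbor of $c$ on the short
stem, and let $\Gamma$ be the component of $c'$ once $c$ is removed as well.
The full graph is connected and the other two branches at $c$ have no links,
so $\Gamma$ contains a neighbor $l$ of $i$. Write $\Phi(u)$ for the Schur
complement of $H$ at $c$, and $H_\Gamma$ for the principal submatrix on
$\Gamma$. Block inversion gives
\begin{equation}\label{ratio}
(H^{-1})_{lc}=\frac{A(u)}{\Phi(u)},\qquad
A(u)=-H_{c'c}\,(H_\Gamma^{-1})_{lc'} .
\end{equation}

Before the perturbation, $\Phi(u)=F(-u^{2\ell})$ is analytic near $u_0$ and
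vanishes there. Choose a small circle around $u_0$, within the region
${\rm Re}(1/u)>1$, on which both $H$ and $H$ without row and column $c$ are
invertible. The winding number of $\Phi$ on this circle is positive, and
stays so for all nearby models. For these, $\Phi$ has a zero inside the
circle. We must prevent it from cancelling in (\ref{ratio}).

By Lemma~\ref{mono} we may vary the correlations independently. The rational
function $A$ depends only on those of the edges meeting $\Gamma$. Its Taylor
coefficient of order ${\rm dist}(c,l)$ is the sum of $\prod r_e$ over the
shortest paths from $c$ to $l$. An arbitrarily small change makes this sum
nonzero, and then $A$ has finitely many zeros.

Next vary one correlation on the stem from $c$ to $o_0$. This leaves $A$
unchanged. In $\Phi$ it changes only the term $-P_0/(1+P_0)$, with
$P_0=\rho_0^2(1-E)/E$. Here $E$ is the Schur complement at $o_0$ of the
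matrix (\ref{H}) of the attached cycle. It is close to its unperturbed value,
and hence differs from $0$ and $1$ inside the circle. At each such $u$, the
term is therefore a nonconstant M\"obius function of the squared correlation.
So each zero of $A$ inside the circle is a zero of $\Phi$ for at most one
value of that square. Avoiding these finitely many values gives
$(H^{-1})_{lc}$ a pole inside the circle.

Finally, the coupling $J_{il}$ does not enter the model without $i$. An
arbitrarily small change of it ensures that
\[
G(u)=\sum_{j\in\partial_i}J_{ij}\sqrt{v_j}\,(H^{-1})_{jc}
\]
also has a pole inside the circle. The models with this property are thus
dense near the given one. They form an open set, since the property says that
$\oint u^kG(u)\,du\ne0$ for some integer $k\ge0$. Lemma~\ref{pole} now gives
Theorem~\ref{main}(d).

\end{document}
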